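# The Optimal Threshold Exponent for Correcting a Burst of Outliers with Analog Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analog error-correcting code is a real linear code that locates large errors (outliers) while every coordinate carries small noise. Its threshold is the least outlier-to-noise ratio at which it can do so. At length $n$ and fixed redundancy $r\ge2$, the best threshold for one outlier is known to be $\Theta(n^{1+\frac1{r-1}})$.

We determine the exponent for a burst of $b$ consecutive outliers, with $b$ and $r$ fixed, in two settings. If the burst lies in one block of a fixed partition into blocks of length $b$, the best threshold is
$$\Theta\big(n^{1+\frac1{r-b}}\big)\qquad\text{for every } r\ge 2b,$$
which is the whole range in which it is finite. If the burst may start anywhere, the best threshold is $n^{1+\frac1{r-b}+o(1)}$ for every $r\ge 3b+2$. Interleaving optimal single-error codes gives only the exponent $1+\frac1{\lfloor r/b\rfloor-1}$.

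We also treat a fixed number $t$ of corrupted blocks at the minimum redundancy $2tb$. For fixed $b$, the exponent lies between $1+\frac1b$ and $1+\frac{2t-1}{b}$. For a suitable block length $b=(\log n)^{O(t)}$, there are codes with threshold $n(\log n)^{O(t)}$.

## I. Introduction

Roth [1] introduced analog error-correcting codes (Analog ECCs) to protect vector–matrix multiplication on analog hardware. The intended output is a codeword $c$ of a linear code $\mathcal C\subseteq\mathbb R^n$, and the device returns
$$y=c+\varepsilon+e .$$
The noise satisfies $\|\varepsilon\|_\infty\le\delta$. The vector $e$ has few nonzero entries, of arbitrary size. The decoder must report every position with $|e_i|>\Delta$ and no position with $e_i=0$. The least ratio $\Delta/\delta$ for which this is possible is the *threshold* of the code.

For one outlier and fixed redundancy $r\ge2$, the order of the best threshold is settled. Li *et al.* [2] constructed codes with threshold $O(n^{1+\frac1{r-1}})$. Jiang, Liu, Huang and Hou [3] proved the matching lower bound by normalizing the noise zonotope.

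A single fault, however, can corrupt several outputs, for instance when adjacent columns of a crossbar share a readout circuit. The outliers then form a *burst*: they lie within $b$ consecutive positions. The burst is *phased* if it lies in one block of a fixed partition into blocks of length $b$. As over finite fields [8], correcting either kind requires $r\ge2b$.

Interleaving $b$ copies of the code of [2] corrects a burst with threshold $O(n^{1+1/(\lfloor r/b\rfloor-1)})$. At $r=2b$ this is $O(n^2)$, however large $b$ is. This paper shows that much smaller thresholds are attainable. In the first three items below, all parameters other than $n$ are fixed.

1. **Exact order for a phased burst.** For all $b\ge1$ and $r\ge2b$, the best threshold is $\Theta(n^{1+\frac1{r-b}})$ (Theorem IV.2). The case $b=1$ is the result of [2], [3].

2. **Exact exponent for a burst in arbitrary position.** For $r\ge3b+2$, the best threshold is $n^{1+\frac1{r-b}+o(1)}$ (Theorem V.3). In this range, removing the alignment does not change the exponent. At $r=2b$ with $4\mid b$, the exponent lies between $1+\frac1b$ and $1+\frac2b$ (Theorem V.4).

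3. **Several phased bursts at minimum redundancy.** For $t$ corrupted blocks and $r=2tb$, the exponent lies between $1+\frac1b$ and $1+\frac{2t-1}b$ (Theorems III.1 and IV.4).

4. **Near-linear thresholds with short blocks.** For fixed $t$ and any sufficiently large number of blocks, there are codes with $b=(\log n)^{O(t)}$ and $r=2tb$ that correct $t$ blocks with threshold $n(\log n)^{O(t)}$ (Theorem VI.1). At this redundancy, such a threshold requires $b=\Omega(\log n/\log\log n)$.

Our lower bound extends the argument of [3] from lines to subspaces. Most of the work is in the constructions, where there are two obstacles.

The first is that the finite-field construction does not transfer. At $r=2b$ it uses a $b$-dimensional space of $b\times b$ matrices whose nonzero members are invertible. Over $\mathbb R$, such a space exists only for $b=1,2,4,8$ [9]. We use a lattice in a division algebra over $\mathbb Q$ instead.

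The second is that neighboring burst positions share $b-1$ columns of the parity matrix, so their syndrome spaces cannot be chosen independently. We therefore join a discrete family of matrices into a continuous path, while keeping the difference of any two distinct points of the path of full rank.

Section II gives the model and the tools. Section III proves the lower bound. Sections IV and V treat phased and arbitrary bursts. Section VI constructs codes with near-linear threshold, and Section VII concludes.

## II. Preliminaries

### A. Analog Error-Correcting Codes

**Decoders.** Let $\mathcal P$ be a family of subsets of $[0,n-1]$, called *patterns*, that covers $[0,n-1]$. Put $\operatorname{Supp}_\Delta(e)=\{i:|e_i|>\Delta\}$. A vector has *weight* at most $w$ if $w$ patterns cover its support.

A $(\tau,\sigma)$ decoder $\mathcal D$ maps $y$ to a set of positions or to the symbol "e". For every $y=c+\varepsilon+e$ with $c\in\mathcal C$, $\|\varepsilon\|_\infty\le\delta$ and $e$ of weight at most $\tau+\sigma$, it must satisfy:

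- (D1) If $e$ has weight at most $\tau$, then $\mathcal D(y)\ne$ "e" and $\mathcal D(y)\subseteq\operatorname{Supp}_0(e)$.
- (D2) If $\mathcal D(y)\ne$ "e", then $\operatorname{Supp}_\Delta(e)\subseteq\mathcal D(y)$.

When the patterns are singletons, this is the definition in [1].

**Thresholds.** For $m\ge1$ define
$$h_m(\mathcal C)=\sup\{\|c\|_\infty : c\in\mathcal C,\ \operatorname{Supp}_1(c)\text{ is covered by } m\text{ patterns}\},\qquad \Gamma_m(\mathcal C)=2h_m(\mathcal C)+2 .$$
For singletons, $h_m$ is the usual $m$-height [7, Theorem 1]. Roth's characterization [1, Theorem 1] carries over to patterns.

**Theorem II.1.** *Let $m=2\tau+\sigma\ge1$. A $(\tau,\sigma)$ decoder exists if and only if $\Delta/\delta\ge\Gamma_m(\mathcal C)$.*

*Proof.* Suppose $\Delta/\delta\ge\Gamma_m(\mathcal C)$. Consider all representations $y=c'+\varepsilon'+e'$ with $c'\in\mathcal C$, $\|\varepsilon'\|_\infty\le\delta$ and $e'$ of weight at most $\tau$. Return "e" if there is none. Otherwise return the intersection of the supports of these $e'$. Then (D1) holds.

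If (D2) fails, some such $e'$ has $e_i'=0$ while $|e_i|>\Delta$. The codeword $e-e'+\varepsilon-\varepsilon'$ is then bounded by $2\delta$ outside $m$ patterns. Its $i$-th entry exceeds $\Delta-2\delta\ge2\delta h_m(\mathcal C)$ in magnitude, a contradiction.

Now suppose $\Delta/\delta<\Gamma_m(\mathcal C)$. There are a codeword $c$, a union $T$ of $m$ patterns and $i\in T$ such that $c_i=\|c\|_\infty>\Delta-2\delta$ and $|c_j|\le2\delta$ outside $T$. Let $\varepsilon$ equal $c/2$ outside $T$, $-\delta$ at $i$, and $0$ elsewhere.

Write $c-2\varepsilon=e-e'$, where $e$ has weight at most $\tau+\sigma$, $e'$ has weight at most $\tau$, and $e'_i=0$. Then $e_i>\Delta$. For $y=\varepsilon+e=c-\varepsilon+e'$, conditions (D1) and (D2) conflict at position $i$. ∎

We use two families of patterns. *Blocks* are the sets $[jb,jb+b-1]\cap[0,n-1]$. *Intervals* are all sets of $b$ consecutive positions. The infimum of $\Gamma_m(\mathcal C)$ over real $[n,n-r]$ codes is written $\Gamma^{\rm ph}_m(n,r,b)$ for blocks and $\Gamma^{\rm bu}_m(n,r,b)$ for intervals. Correcting $t$ bursts corresponds to $m=2t$. Every block lies in an interval, so $\Gamma_m^{\rm bu}\ge\Gamma_m^{\rm ph}$.

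**Related works.** Single outliers are studied in [1]–[4], several unrestricted outliers in [5], [6], and the computation of heights in [6], [7]. We know of no earlier threshold bounds for bursts in this model.

The closest construction to ours comes from wireless communication. Division algebras were introduced into space–time coding in [10]. Lattices with nonvanishing determinant give optimal space–time codes [11], and the smallest singular value of a difference is a design criterion in [12]. Lemma IV.1 is that known construction in the form we need.

In coded computing, real codes for $M$ workers and $s$ erasures have been built with condition number $O(M^{2s})$ [16]. Using $2\times2$ blocks, [17] obtains $O(M^{s+5.5})$. We compare with these at the end of Section VI.

### B. Mathematical Preliminaries

**Table I. Notation.**

| Notation | Meaning |
|---|---|
| $\lVert A\rVert$ | Spectral norm (Euclidean norm for vectors) |
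| $\sigma_{\min}(A)$ | Minimum of $\lVert Ax\rVert$ over unit vectors $x$ |
| $H_T$ | Submatrix of $H$ on the columns (or blocks) in $T$ |
| $\mathbf e_a$ | Standard unit vector |
| $c$, $C$ | Positive constants depending only on the fixed parameters |

Deleting columns or adding rows does not decrease $\sigma_{\min}$. Also $\sigma_{\min}(A+B)\ge\sigma_{\min}(A)-\|B\|$.

**Theorem II.2** (John; see [18]). *Every centrally symmetric convex body in $\mathbb R^r$ has an invertible linear image that contains the unit ball and lies in the ball of radius $\sqrt r$.*

**Lemma II.3.**

*(a) Let $H$ have at most $r$ rows and $n>r$ columns, each of norm at most $\Lambda$. Suppose $\sigma_{\min}(H_T)\ge\epsilon>0$ for every union $T$ of $m$ patterns. Then some $[n,n-r]$ code has $\Gamma_m\le4n\Lambda/\epsilon$.*

*(b) If $x_0,\dots,x_s$ are matrices of the same size and of norm at most $C$, then*
$$\sigma_{\min}\begin{pmatrix}I&\cdots&I\\x_0&\cdots&x_s\end{pmatrix}\ge c\,\sigma_{\min}(x_1-x_0,\dots,x_s-x_0),$$
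*where $c$ depends only on $s$ and $C$.*

*Proof.* (a) If $Hz=0$ and $|z_j|\le1$ outside $T$, then $\epsilon\|z_T\|\le n\Lambda$. Since $\epsilon\le\Lambda$, we get $h_m\le n\Lambda/\epsilon$ for every subcode of $\ker H$, and the bound follows.

(b) Subtract the first block column from the others. Then subtract $x_0$ times the first block row from the second. These operations and their inverses have bounded norm, and they leave a block diagonal matrix with blocks $I$ and $(x_1-x_0,\dots,x_s-x_0)$. ∎

The next lemma collects standard facts on cyclic algebras [19, §§9, 14, 30].

**Lemma II.4.** *For each $d\ge1$ there is a subring $\mathcal O\subset\mathbb R^{d\times d}$ containing $I$ with the following properties.*

1. *$\mathcal O$ is a lattice of full rank $d^2$, and $D=\mathbb Q\mathcal O$ is a division algebra whose elements have rational trace.*
2. *Every square block matrix with blocks in $\mathcal O$ has integer determinant.*
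3. *If $x,y\in\mathcal O$ are not both zero, then $\det(x+\mathrm iy)$ is a nonzero Gaussian integer.*

*Proof.* Take a prime $p_0\equiv1\pmod{2d}$. The degree-$d$ subfield $F$ of the $p_0$-th cyclotomic field is real and cyclic. Let $\varphi$ generate its Galois group. By Dirichlet's theorem there is a prime $p\equiv1\pmod4$ that is a primitive root modulo $p_0$, and hence inert in $F$.

Let $D=\bigoplus_{j<d}F\Pi^j$, where $\Pi^d=p$ and $\Pi a=\varphi(a)\Pi$. Let $\mathcal O$ consist of the elements whose coefficients are algebraic integers. Represent $a\in F$ by the diagonal matrix of its conjugates, and $\Pi$ by a cyclic shift with one entry equal to $p$. This identifies $D\otimes\mathbb R$ with $\mathbb R^{d\times d}$.

Since $p$ is inert, $D\otimes\mathbb Q_p$ is a division algebra. Since $\mathbb Q(\mathrm i)\subset\mathbb Q_p$, so are $D$ and $D\otimes\mathbb Q(\mathrm i)$. The traces and determinants in the statement are reduced traces and norms, so they lie in $\mathbb Q$ or $\mathbb Q(\mathrm i)$. The determinants are also algebraic integers. ∎

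## III. A Lower Bound for All Burst Lengths

**Theorem III.1.** *Let $m\ge2$, $mb\le r<n$ and $M=\lfloor n/b\rfloor\ge4m$. Put $\rho=r-(m-1)b$. Then*
$$\Gamma^{\rm ph}_m(n,r,b)\ \ge\ \frac{M^{1+1/\rho}}{100\,r^2}.$$

*Proof.* Let $H$ be a parity matrix of rank $r$, with full blocks $H_0,\dots,H_{M-1}$. We may assume that the columns of any $m$ blocks are independent, since otherwise the threshold is infinite.

As in [3], apply Theorem II.2 so that the zonotope $S_H=H[-1,1]^n$ lies between the balls of radii $1$ and $\sqrt r$. Each row of $H$ then has $\ell_1$-norm at most $\sqrt r$, so $\sum_i\|H_i\|\le r^{3/2}$. Call a block *light* if $\|H_i\|\le2r^{3/2}/M$. At least $M/2$ blocks are light.

Fix $m-2$ blocks, and let $\pi$ be the projection onto the orthogonal complement of their columns. This complement has dimension $\rho+b$. At least $M/4$ light blocks remain, and each gives a $b$-dimensional subspace $V_i=\pi H_i\mathbb R^b$. Let $\theta\in(0,1]$ be the least distance from a unit vector in one of these subspaces to another of them.

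In each $V_i$, take a maximal $\theta$-separated subset of the shell $\{1\le\|u\|\le2\}$. By volume, it has at least $\theta^{-b}$ points. Points from different subspaces are also at least $\theta$ apart. The open balls of radius $\theta/2$ around all these points are disjoint and lie in the ball of radius $5/2$. Hence
$$\frac M4\,\theta^{-b}\le(5/\theta)^{\rho+b}.$$
Since $\rho\ge b$, this gives $\theta\le100M^{-1/\rho}$.

Let $\theta$ be attained by the unit vector $\pi H_ia$ and the subspace $V_j$. As block $i$ is light, $\|a\|_\infty\ge M/(2r^2)$. Extend $a$ to a vector $z$, supported on blocks $i$, $j$ and the $m-2$ fixed blocks, with $\|Hz\|=\theta$.

Since $S_H$ contains the unit ball, $Hz=H\varepsilon$ for some $\varepsilon$ with $\|\varepsilon\|_\infty\le\theta$. The codeword $(z-\varepsilon)/\theta$ is bounded by $1$ outside $m$ blocks, so $h_m\ge\|a\|_\infty/\theta-1$. Thus $\Gamma_m\ge M/(r^2\theta)$. ∎

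## IV. Phased Bursts

### A. One Burst

Call a set of matrices a *$P$-packing* if each has norm at most $P$ and $\sigma_{\min}(y-y')\ge1$ for any two distinct members.

**Lemma IV.1.** *For fixed $d\ge b$ and all large $P$, there is a $P$-packing of at least $cP^d$ matrices in $\mathbb R^{d\times b}$. There is also a $P$-packing of at least $cP^{2d}$ matrices in $\mathbb C^{d\times d}$.*

*Proof.* Put $L=P^{1/d}/2$. The lattice $\mathcal O$ has $\Theta(L^{d^2})=\Theta(P^d)$ elements of norm at most $L$. The difference of two distinct ones has norm at most $2L$ and determinant of magnitude at least $1$. Its smallest singular value is therefore at least $(2L)^{1-d}$. Multiply by $(2L)^{d-1}$ and keep the first $b$ columns.

For the complex packing, use $\mathcal O+\mathrm i\mathcal O$ and keep all columns. ∎

**Theorem IV.2.** *For fixed $b\ge1$ and $r\ge2b$,*
$$\Gamma_2^{\rm ph}(n,r,b)=\Theta\big(n^{1+\frac1{r-b}}\big).$$

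*Proof.* The lower bound is Theorem III.1. For the upper bound put $d=r-b$. Lemma IV.1 gives a $P$-packing $\{y_i\}$ of $\lceil n/b\rceil$ matrices with $P=O(n^{1/d})$. Use the blocks
$$H_i=\begin{pmatrix}I_b\\y_i/P\end{pmatrix}$$
and keep the first $n$ columns. By Lemma II.3(b), any two blocks together have $\sigma_{\min}\ge c/P$. Lemma II.3(a) gives threshold $O(nP)$. ∎

### B. Several Bursts

We first count singular matrices over $\mathcal O$. The argument follows Katznelson's count over $\mathbb Z$ [14].

**Lemma IV.3.** *Fix $s,d\ge1$ and put $N=d^2$. For $L\ge2$, the number of singular $s\times s$ block matrices whose blocks lie in $\mathcal O$ and have norm at most $L$ is $O(L^{Ns(s-1)}\log L)$.*

*Proof.* For $s=1$ only the zero matrix is singular, so let $s\ge2$. We use two standard facts on lattices [20].

- If a lattice of rank $k$ has $k$ independent vectors of length $O(L)$, then its covolume $T$ is $O(L^k)$, and it has $O(L^k/T)$ points of length $O(L)$.
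- If $\Lambda$ is a full lattice with dual $\Lambda^*$ and $W$ is spanned by lattice vectors, then $\operatorname{covol}(\Lambda^*\cap W^\perp)=\operatorname{covol}(\Lambda\cap W)/\operatorname{covol}(\Lambda)$.

Let $\Lambda=\mathcal O^s$ be the lattice of block columns, with the Frobenius norm. The block columns of a singular matrix are dependent in the right $D$-space $D^s$. After adding standard unit columns if necessary, they span a $D$-hyperplane $W$.

Multiply these generators on the right by a fixed basis of $\mathcal O$. This gives $N(s-1)$ independent vectors of length $O(L)$ in $\Lambda\cap W$. So $T(W)=\operatorname{covol}(\Lambda\cap W)$ is $O(L^{N(s-1)})$. The number of matrices being counted that have all block columns in $W$ is
$$O\big((L^{N(s-1)}/T(W))^s\big).\tag{1}$$

Identify $\Lambda^*$ with a lattice of block rows over $D$ through the pairing $\operatorname{tr}(wy)$. The lattice $\Lambda^*\cap W^\perp$ has rank $N$ and covolume $O(T(W))$. By Minkowski's theorem it contains some $w\neq0$ of length $O(T(W)^{1/N})$. In particular $T(W)\ge c$.

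For $y\in W$ we have $\operatorname{tr}(wyx)=0$ for all $x\in D$, so $wy=0$. Hence $W=\{y:wy=0\}$ is determined by $w$. Since $\Lambda^*$ has rank $Ns$, there are $O(T^s)$ hyperplanes with $T(W)\le T$. Summing (1) over the $O(\log L)$ dyadic ranges of $T(W)$ proves the lemma. ∎

**Theorem IV.4.** *Fix $m\ge2$, $b\ge1$ and $r\ge mb$, and put $d=\lfloor\frac{r-b}{m-1}\rfloor$. For all large $M$ there are $M$ matrices in $\mathbb R^{r\times b}$, of bounded norm and with $I_b$ as their first $b$ rows, any $m$ of which together have*
$$\sigma_{\min}\ge c\,M^{-(m-1)/d}(\log M)^{-1/d}.$$
*Consequently $\Gamma_m^{\rm ph}(n,r,b)=O\big(n^{1+(m-1)/d}(\log n)^{1/d}\big)$.*

*Proof.* Put $s=m-1$ and $N=d^2$. Choose $2M$ independent block columns $y_i\in\mathcal O^s$, with blocks independent and uniform among the elements of norm at most $L$.

Call an $m$-set $\{i_0,\dots,i_s\}$ singular if the square matrix $Y=(y_{i_1}-y_{i_0},\dots,y_{i_s}-y_{i_0})$ is singular. Conditioning on $y_{i_0}$ and applying Lemma IV.3 with $2L$, we see that this has probability $O(L^{-Ns}\log L)$.

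Take $L=CM^{1/N}(\log M)^{1/(Ns)}$ with $C$ large. The expected number of singular sets is then at most $M$. So for some outcome, deleting one index from each singular set leaves at least $M$ indices.

For every remaining $m$-set, $|\det Y|\ge1$ and $\|Y\|=O(L)$. Hence $\sigma_{\min}(Y/L)\ge cL^{-sd}$. Place the first $b$ columns of $y_i/L$ under $I_b$, pad with zero rows, and apply Lemma II.3. ∎

## V. Bursts in Arbitrary Position

Throughout this section $b$ and $r$ are fixed and $d=r-b$.

### A. From Paths of Matrices to Codes

**Lemma V.1.** *Let $X$ be a polygonal path in $\mathbb R^{d\times b}$ with $J$ segments, parametrized at unit speed in the spectral norm. Suppose that every segment has length at least $1$, that $\|X(t)\|\le W$, and that the following hold.*

- *(P1) If $X(t)$ and $X(t')$ lie on two segments that are neither equal nor consecutive, then $\sigma_{\min}(X(t)-X(t'))\ge1$.*
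- *(P2) Every convex combination of the unit directions of two consecutive segments has $\sigma_{\min}\ge\mu>0$.*

*Then $\Gamma_2^{\rm bu}(n,r,b)\le CnW/\mu^2$ for $r<n\le J$.*

*Proof.* Round the corners by putting $\bar X(t)=8\int_t^{t+1/8}X(s)\,ds$. Then $\bar X$ is $1$-Lipschitz and its derivative $\bar X'$ is $16$-Lipschitz. Let $\eta=\mu/(32\sqrt b)$, and note that $\mu\le1$. For $0\le a<b$, let column $jb+a$ of $H$ be
$$\begin{pmatrix}\mathbf e_a\\ W^{-1}\bar X(j\eta)\,\mathbf e_a\end{pmatrix}.$$
The path supplies at least $J$ columns, and we keep the first $n$.

Any union of two intervals lies in a union of two disjoint intervals. Each of these contains one index from every residue class $a$ modulo $b$. Let $t_a<t_a'$ be the corresponding sampling times. Then $t_a'-t_a\ge\eta$. The $t_a$ differ among themselves by at most $\eta$, and so do the $t'_a$.

Let $Z$ be the matrix with columns $(\bar X(t'_a)-\bar X(t_a))\mathbf e_a$. By Lemma II.3, it suffices to show that $\sigma_{\min}(Z)\ge\eta\mu/2$. Put $t_-=\min_a t_a$ and $t_+=\max_a t'_a$.

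Suppose first that $[t_-,t_++1/8]$ is not contained in two consecutive segments. Then (P1) applies to $X(t_++1/8)-X(t_-)$. The matrix $Z$ differs from this one by at most $2\eta\sqrt b+1/4$ in norm. Hence $\sigma_{\min}(Z)\ge1/2$.

Otherwise put
$$S_a=\frac{\bar X(t'_a)-\bar X(t_a)}{t'_a-t_a}=\int_0^1\bar X'\big((1-\lambda)t_a+\lambda t'_a\big)\,d\lambda .$$
The matrix $S_0$ is a convex combination of two consecutive directions, so $\sigma_{\min}(S_0)\ge\mu$. Also $\|S_a-S_0\|\le16\eta$. The matrix with columns $S_a\mathbf e_a$ is thus within $16\eta\sqrt b=\mu/2$ of $S_0$. Multiplying its columns by $t'_a-t_a\ge\eta$ gives $Z$. ∎

Next we arrange a large packing along a path whose edges carry few labels.

**Lemma V.2.** *Let $y_0,\dots,y_{N-1}$ be a $P$-packing with $N\ge2$ and $P\ge1$, and let $k\ge1$. There is a polygonal path with $N^k$ vertices, contained in the ball of radius $(5P)^k$, whose edges carry at most $kN$ labels and satisfy the following.*

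1. *$\sigma_{\min}(y-y')\ge1/2$ if $y,y'$ are distinct vertices, or if they lie on distinct edges with the same label.*
2. *The unit direction of every edge has $\sigma_{\min}\ge1/(2P)$.*

*In particular, consecutive edges have different labels.*

*Proof.* Put $Q=5P$. The vertices are $\sum_{j<k}Q^jy_{i_j}$ for $(i_0,\dots,i_{k-1})\in[0,N-1]^k$, visited in reflected Gray order. In this order each step changes one digit by one. For each setting of the digits above $j$, digit $j$ runs once through its range, upward or downward.

Label an edge $(j,i)$ if it changes digit $j$ between $i$ and $i+1$. Distinct edges with this label then differ in a digit above $j$.

So in both cases of item 1, the highest digit $l$ in which the two points differ contributes $Q^l$ times a difference of two distinct members of the packing. Therefore
$$\sigma_{\min}(y-y')\ge Q^l-2P\sum_{j<l}Q^j\ge1/2 .$$
Item 2 holds because every edge is parallel to some $y_{i+1}-y_i$. ∎

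### B. The Matching Upper Bound

Lemma V.2 says nothing about edges with different labels. To separate those, we split the rows into two halves. While one half moves along an edge, the other rests at a vertex and records the label of that edge by a small displacement.

**Theorem V.3.** *For fixed $b\ge1$ and $r\ge3b+2$, and all large $n$,*
$$c\,n^{1+\frac1{r-b}}\le\Gamma_2^{\rm bu}(n,r,b)\le n^{1+\frac1{r-b}}\,e^{C\sqrt{\log n}}.$$

*Proof.* The lower bound follows from Theorem III.1. For the upper bound we construct a path for Lemma V.1.

*Step 1: ingredients.* Write $d=d_1+d_2$ with $d_1,d_2\ge b+1$. Multiplication by a nonzero polynomial $v_0+v_1z$ is injective on polynomials of degree less than $b$. After scaling and padding, this gives linear maps $F_s:\mathbb R^2\to\mathbb R^{d_s\times b}$, for $s=1,2$, with
$$\|v\|\le\sigma_{\min}(F_s(v))\le\|F_s(v)\|\le C_0\|v\| .$$

Let $k$ be large and $P=e^k$. Apply Lemma V.2 to $P$-packings of $N_s=\lceil cP^{d_s}\rceil$ matrices in $\mathbb R^{d_s\times b}$. This gives labeled paths $\mathcal Y_1$ and $\mathcal Y_2$. Give them disjoint label sets, add two spare labels, and number all labels $1,\dots,V$. Then $V=O(kP^d)$.

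Call two matrices *far* if their difference has $\sigma_{\min}\ge C_0V+1$. Multiply both paths by $2(C_0V+1)$. Within each path, distinct vertices are now far, and so are points on distinct edges with the same label. Both paths lie in the ball of radius $W_0=2(C_0V+1)(5P)^k$.

Extend $\mathcal Y_2$ by one edge at each end, using the spare labels. The new first vertex is the old one minus $3W_0F_2(1,0)$. The new last vertex is the old one plus $3W_0F_2(1,0)$. Each new end vertex is far from every other vertex, and from every point of $\mathcal Y_2$ outside its own edge.

*Step 2: the path.* We move a state $(y_1,y_2,v)$ with $y_s\in\mathcal Y_s$ and $v\in\mathbb R^2$, and put
$$X=\begin{pmatrix}y_1+F_1(v)\\y_2+F_2(v)\end{pmatrix}.$$
First $y_2$ traverses $\mathcal Y_2$. Then $y_1$ advances by one edge, $y_2$ traverses $\mathcal Y_2$ backward, and so on. Each pair of vertices is visited once.

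The traversal of one edge of $\mathcal Y_s$ is an *$s$-move*. During a move with label $f$ we hold $v=(0,f)$. Between consecutive moves, whose labels $f$ and $f'$ differ, the pair $(y_1,y_2)$ rests and $v$ makes the *switch*
$$(0,f)\to(1,f)\to(1,f')\to(0,f').$$
A switch has two horizontal segments and one vertical segment. All segments of $X$ have length at least $1$.

*Step 3: verification of (P1).* Take states $(y_1,y_2,v)$ and $(y_1',y_2',v')$ on segments that are neither equal nor consecutive. Always $\|v-v'\|\le V$. So (P1) holds if, for some $s$, either

- (i) $y_s$ and $y'_s$ are far, or
- (ii) $y_s=y'_s$ and $\|v-v'\|\ge1$.

*Case 1: neither segment is a move.* If the vertex pairs differ, (i) holds. Otherwise the segments are the two horizontal segments of one switch, and (ii) holds.

*Case 2: the first segment is a $1$-move and the second is a $2$-move.* Their labels $f,f'$ differ, and $y_2$ is an end vertex of $\mathcal Y_2$. If $y_2'$ is not on the edge at that vertex, (i) holds. Otherwise $y_2-y_2'=F_2(\lambda,0)$ for some real $\lambda$. The lower half of $X-X'$ is then $F_2(\lambda,f-f')$, which has $\sigma_{\min}\ge1$.

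*Case 3: the first segment is an $s$-move with label $f$, and the second is not a $(3-s)$-move.* Both $y_{3-s}$ and $y'_{3-s}$ are vertices. By (i) and (ii), we may assume that they are equal and that $\|v-v'\|<1$.

The second segment is then a move with label $f$, or a horizontal segment attached to such a move. That move differs from the first, since the two segments are neither equal nor consecutive. No edge of $\mathcal Y_s$ is traversed twice with the same value of $y_{3-s}$. So $y_s$ and $y'_s$ lie on distinct edges with label $f$, and (i) holds.

Up to exchanging the two states, these cases are exhaustive.

*Step 4: (P2) and the parameters.* At a corner inside a switch, (P2) holds with a constant. At any other corner, give weight $\lambda$ to the horizontal direction and $1-\lambda$ to the move. The resting half gives $\sigma_{\min}\ge c\lambda$. The moving half gives $\sigma_{\min}\ge c(1-\lambda)/P-\lambda$. Hence (P2) holds with $\mu=c/P$.

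We have $W=O(W_0)$ and $J\ge(N_1N_2)^k$. In natural logarithms,
$$\log J\ge dk^2-Ck,\qquad\log(W/\mu^2)\le k^2+Ck .$$
Choose the least $k$ with $dk^2-Ck\ge\log n$. Then $k^2\le\frac1d\log n+O(\sqrt{\log n})$, and Lemma V.1 completes the proof. ∎

For smaller $r$ there is no room for two halves. An orthogonality identity of Alamouti type [13] can replace them, with a loss in the exponent.

**Theorem V.4.** *Fix $b$ and $r$ such that $\kappa=\lfloor(r-b)/4\rfloor\ge b/4$. Then*
$$\Gamma_2^{\rm bu}(n,r,b)\le n^{1+\frac1{2\kappa}}\,e^{O(\sqrt{\log n})}.$$
*This applies whenever $r\ge2b+3$, and also when $r=2b$ and $4\mid b$.*

*Proof.* Apply Lemma V.2, with $P=e^k$, to a $P$-packing of $\lceil cP^{2\kappa}\rceil$ matrices in $\mathbb C^{\kappa\times\kappa}$, and multiply the path by $2$. Let $y$ traverse it once, with moves and switches of $v=(v_0,v_1)$ as above. Put $z=v_0+\mathrm iv_1$ and
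$$A(y,v)=\begin{pmatrix}zI&y\\-y^*&\bar zI\end{pmatrix},\qquad\text{so that}\qquad A^*A=|z|^2I+\begin{pmatrix}yy^*&0\\0&y^*y\end{pmatrix}.$$
The map $A$ is real-linear, and $\sigma_{\min}(A(y,v))\ge\max\{\|v\|,\sigma_{\min}(y)\}$. View $A$ as a real $4\kappa\times4\kappa$ matrix, keep $b$ columns, and pad with zero rows to obtain $X$.

Take two states on segments that are neither equal nor consecutive, with $\|v-v'\|<1$. As in Cases 1 and 3 above, $y$ and $y'$ are distinct vertices or lie on distinct edges with the same label. So (P1) holds. The displayed identity gives (P2) with $\mu=c/P$.

Finally, $\log J\ge2\kappa k^2-Ck$ and $\log(W/\mu^2)\le k^2+Ck$, and we conclude as before. ∎

## VI. Near-Linear Thresholds at Minimum Redundancy

The constants in Section IV depend on $b$, so those bounds cannot be used directly when $b$ grows with $n$. In this section only $m$ is fixed.

**Theorem VI.1.** *Fix $m\ge2$. For all large $M$, with $L=\lceil\log_2M\rceil$, there are $b=O(L^{24m})$ and matrices $H_0,\dots,H_{M-1}\in\mathbb R^{mb\times b}$ of bounded norm such that $\|H_S^{-1}\|=O(L^{18m})$ for every set $S$ of $m$ blocks. Consequently, for $n=Mb$,*
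$$\Gamma_m^{\rm ph}(n,mb,b)=O\big(n(\log n)^{18m}\big).$$

We hash the $M$ indices into a short code from Theorem IV.4 in many ways, and take the direct sum. For a given $S$, a few summands are singular because of collisions. We then couple all summands weakly. The coupling is designed so that eliminating the nonsingular summands adds to each singular one a term that depends on the order of the indices in $S$. This term resolves the collisions.

### A. The Summands

Take a prime $q$ between $L^{24m}$ and $2L^{24m}$, and put $\ell=48m^2$. Apply Theorem IV.4 with block length $\ell$ and redundancy $m\ell$. For large $M$, it gives $3q+m$ matrices in $\mathbb R^{m\ell\times\ell}$ of bounded norm, any $m$ of which together have $\sigma_{\min}\ge1/L$. Each has $I_\ell$ as its first $\ell$ rows.

Reserve $m$ of these matrices, $K_0,\dots,K_{m-1}$, and call the others *ordinary*. Let $\zeta=c_0/L$ with $c_0$ a small constant, and put
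$$\Sigma_j=\zeta^jK_j,\qquad\Sigma=(\Sigma_0,\dots,\Sigma_{m-1}).$$

**Lemma VI.2.** *Let $G=(G_0,\dots,G_{m-1})$ consist of ordinary matrices, repetitions allowed, and let $0<|\lambda|\le\zeta$. Then*
$$\|(G+\lambda\Sigma)^{-1}\|\le CL^m/|\lambda| .$$
*Suppose also that $U=(u_0I_\ell,\dots,u_{m-1}I_\ell)$, where $|u_j|\le1$, and $u_j=u_{j'}$ whenever $G_j=G_{j'}$. Then $\|U(G+\lambda\Sigma)^{-1}\|\le CL$.*

*Proof.* Let $j^*$ be the largest index with $G_{j^*}=G_j$. Let $T$ be the operation that subtracts block column $j^*$ from block column $j$ whenever $j\ne j^*$. Such a column becomes $\lambda\zeta^j(K_j-\zeta^{j^*-j}K_{j^*})$. Hence
$$(G+\lambda\Sigma)T=(G'+O(\zeta))\,\Omega .$$
Here block $j$ of $G'$ is $G_j$ if $j=j^*$ and $K_j$ otherwise. The diagonal matrix $\Omega$ has blocks $I$ and $\lambda\zeta^jI$ in these two cases.

The blocks of $G'$ are distinct, so $\|(G'+O(\zeta))^{-1}\|\le2L$ for small $c_0$. Now $(G+\lambda\Sigma)^{-1}=T\Omega^{-1}(G'+O(\zeta))^{-1}$, which gives the first bound. The second holds because $UT$ vanishes on the columns $j\ne j^*$, so that $UT\Omega^{-1}=UT$. ∎

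To detect order we use the dyadic factorization of the triangular matrix (cf. [15]). Write each index $i$ as an $L$-bit word, most significant bit first. Choose a uniform position $l$ and independent uniform signs $\chi(w)$ for all words $w$. Put
$$u(i)=\chi(i_{<l})\,\mathbf 1[i_l=0],\qquad v(i)=\chi(i_{<l})\,\mathbf 1[i_l=1].$$
Then
$$\mathbb E\,u(i)=\mathbb E\,v(i)=0,\qquad\mathbb E[u(i')v(i)]=\mathbf 1[i'<i]/L.\tag{2}$$

Let $f_i$ be the polynomial over $\mathbb F_q$ whose coefficients are the bits of $i$. There is one summand for each $\omega\in\mathbb F_q$. Its data, all chosen independently, are:

- a uniform sign $\beta$;
- for each *stage* $s\in[0,m-1]$, a copy $(u_s,v_s)$ of $(u,v)$;
- for each stage, a uniform bijection $\pi_s$ from $\mathbb F_q\times\{0,\pm1\}$ to the ordinary matrices.

Put $G_i^s=\pi_s(f_i(\omega),u_s(i))$, and let $E\in\mathbb R^{m\ell\times\ell}$ be $I_\ell$ above zeros. Define $B_i\in\mathbb R^{m^2\ell\times m\ell}$ and $A_i\in\mathbb R^{m^2\ell\times\ell}$ by
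$$B_i=\beta\begin{pmatrix}G_i^0&&&\\-u_0(i)E&G_i^1&&\\&\ddots&\ddots&\\&&-u_{m-2}(i)E&G_i^{m-1}\end{pmatrix},\qquad A_i=\beta\prod_s(1+v_s(i))\begin{pmatrix}E\\0\\\vdots\\0\end{pmatrix}.$$
By interpolation there is a matrix $R=(\Phi_0,\dots,\Phi_{m-1})$, with $\|R\|=O(L^{m-1})$, such that
$$\sum_{a=0}^{m-1}\Phi_a\Big(\frac j{mL}\Big)^a=\Sigma_j\qquad(0\le j<m).\tag{3}$$

For $S=\{i_0<\dots<i_{m-1}\}$, put
$$B_S=(B_{i_0},\dots,B_{i_{m-1}}),\qquad R_S=(R,\dots,R),\qquad\hat\Sigma=(I_m\otimes\Sigma_0,\dots,I_m\otimes\Sigma_{m-1}).$$
Call $\omega$ *good* for $S$ if the values $f_i(\omega)$, $i\in S$, are distinct, and *bad* otherwise. At most $m^2L$ summands are bad.

**Lemma VI.3.**

*(a) In every summand, $\|(B_S+\lambda\hat\Sigma)^{-1}\|\le CL^{2m}/\lambda$ for $0<\lambda\le\zeta$.*

*(b) In a good summand, $\|B_S^{-1}\|\le CL^m$ and $\mathbb E[R_SB_S^{-1}A_{i_j}]=\Sigma_j$.*

*Proof.* Sort the columns by stage. Then $\beta B_S$ is block bidiagonal. Its diagonal blocks are $G_S^s=(G^s_i)_{i\in S}$, and its subdiagonal blocks are $-EU_s$, where $U_s=(u_s(i)I_\ell)_{i\in S}$. The matrix $\hat\Sigma$ becomes block diagonal with blocks $\Sigma$.

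(a) Put $N_s=(G_S^s+\beta\lambda\Sigma)^{-1}$. Up to sign, the nonzero blocks of the inverse are $N_s(EU_{s-1}N_{s-1})\cdots(EU_{s'}N_{s'})$ for $s'\le s$. Since $G_i^s$ determines $u_s(i)$, both bounds of Lemma VI.2 apply.

(b) Here $\|(G_S^s)^{-1}\|\le L$, and the same formula with $\lambda=0$ gives the norm bound.

The $m$ blocks of $(G^s_S)^{-1}E$ sum to $I_\ell$, because every $G_i^s$ begins with $I_\ell$. With $Z_s=U_s(G_S^s)^{-1}E$, forward substitution therefore gives
$$R_SB_S^{-1}A_{i_j}=\prod_s(1+v_s(i_j))\sum_{a=0}^{m-1}\Phi_aZ_{a-1}\cdots Z_0 .$$

Given $(u_s,v_s)$, the matrix $G_S^s$ is a uniform ordered tuple of distinct ordinary matrices. By symmetry, each block of $(G_S^s)^{-1}E$ has conditional mean $I_\ell/m$. By (2),
$$\mathbb E[(1+v_s(i_j))Z_s]=\frac j{mL}I_\ell,\qquad\mathbb E[1+v_s(i_j)]=1 .$$
The stages are independent, so (3) finishes the proof. ∎

### B. Proof of Theorem VI.1

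We mark the summand by a superscript $\omega$. Choose independent uniform column vectors $\xi_{\omega\omega'}\in\{\pm1\}^m$. Let $Y_i$ be the $q\times q$ block matrix with blocks
$$(Y_i)_{\omega\omega'}=q^{-1/2}\big(-\xi_{\omega\omega'}\otimes R+\xi_{\omega'\omega}^T\otimes A_i^\omega\big).$$
With $\gamma=L^{-8m}$, put
$$H_i=\bigoplus_\omega B_i^\omega+\gamma Y_i .$$
This matrix has $b=qm\ell$ columns and $mb$ rows.

The vectors $\xi_{\omega\omega'}$ form an $mq\times q$ random sign matrix. It has norm $O(\sqrt q)$ with probability at least $1/2$ [21, Theorem 4.4.5]. On this event, $\|Y_i\|=O(L^{m-1})$ and $\|H_i\|=O(1)$ for all $i$.

Fix $S$ and write $Y=(Y_i)_{i\in S}$. Group rows and columns into the good summands $\mathcal G$ and the bad summands $\mathcal B$. Let $B_{\mathcal G}$ and $B_{\mathcal B}$ be the corresponding direct sums of the $B_S^\omega$. Let $\hat\Sigma_{\mathcal B}$ be the direct sum of $|\mathcal B|$ copies of $\hat\Sigma$. Consider
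$$\Psi=Y_{\mathcal{BG}}B_{\mathcal G}^{-1}Y_{\mathcal{GB}}=\sum_{\omega'\in\mathcal G}Y_{\mathcal B\omega'}(B_S^{\omega'})^{-1}Y_{\omega'\mathcal B}.$$

Condition on the data of the bad summands. The terms of this sum are then independent, and their entries are $O(L^{3m}/q)$.

Take $\omega,\omega''\in\mathcal B$. In the term indexed by $\omega'$, the part in the rows of $\omega$ and the columns of $(\omega'',i_j)$ expands into four products.

- One equals $-q^{-1}\,\xi_{\omega\omega'}\xi_{\omega''\omega'}^T\otimes R_S(B_S^{\omega'})^{-1}A_{i_j}^{\omega'}$. By Lemma VI.3(b), its mean is $-q^{-1}I_m\otimes\Sigma_j$ if $\omega=\omega''$, and zero otherwise.
- One contains $\xi_{\omega'\omega}$ and $\xi_{\omega'\omega''}$. It is odd in the sign $\beta$ of summand $\omega'$, so its mean is zero.
- Each of the other two is bilinear in two independent sign vectors, so its mean is zero.

Thus $\Psi$ has conditional mean $-(|\mathcal G|/q)\hat\Sigma_{\mathcal B}$.

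By Hoeffding's inequality, each entry of $\Psi$ is within $L^{3m+1}/\sqrt q$ of its mean, except with probability $2e^{-cL^2}$. There are at most $2^{mL}$ sets $S$, and $\Psi$ has $O(L)$ rows and columns. So there is an outcome in which the norm bounds above hold and, for every $S$,
$$\|\Psi+\hat\Sigma_{\mathcal B}\|\le L^{-3m}.\tag{4}$$
Fix such an outcome.

The good diagonal block of $H_S$ is $B_{\mathcal G}+\gamma Y_{\mathcal{GG}}$. By Lemma VI.3(b), its inverse has norm $O(L^m)$ and differs from $B_{\mathcal G}^{-1}$ by $O(\gamma L^{3m})$. Also $\|Y_{\mathcal{BB}}\|=O(L^m/\sqrt q)=O(\gamma L^{-3m})$. By (4), the Schur complement of the good block is
$$B_{\mathcal B}+\gamma Y_{\mathcal{BB}}-\gamma^2Y_{\mathcal{BG}}(B_{\mathcal G}+\gamma Y_{\mathcal{GG}})^{-1}Y_{\mathcal{GB}}=B_{\mathcal B}+\gamma^2\hat\Sigma_{\mathcal B}+O(\gamma^2L^{-3m}).$$

By Lemma VI.3(a), the main term has $\sigma_{\min}\ge c\gamma^2L^{-2m}$, which dominates the error. So the Schur complement has an inverse of norm $O(L^{18m})$. The off-diagonal blocks in the elimination have norm $O(\gamma L^{2m})$, and hence $\|H_S^{-1}\|=O(L^{18m})$. Lemma II.3(a) gives the threshold. ∎

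**Remark (block length).** For $r=mb$ and $n=Mb$, Theorem III.1 gives $\Gamma_m^{\rm ph}\ge nM^{1/b}/(100m^2b^3)$. For fixed $m$, a threshold $n(\log n)^{O(1)}$ therefore forces $b=\Omega(\log n/\log\log n)$.

**Remark (erasures).** In the code of Theorem VI.1, every codeword $z$ satisfies $\|z_S\|\le C\sqrt M\,L^{18m}\|z_{\bar S}\|$, where $\bar S$ is the complement of $S$. With an orthonormal generator matrix, recovery from any $M-m$ blocks thus has condition number $O(\sqrt M(\log M)^{18m})$. For coded matrix–vector multiplication with a fixed number $m$ of stragglers, this improves asymptotically on the bound $O(M^{m+5.5})$ of [17]. The price is a polylogarithmic block length in place of $2$.

## VII. Conclusion

We have determined the order of the best threshold for one phased burst at every feasible fixed redundancy. We have also determined its exponent for one burst in arbitrary position when $r\ge3b+2$. Table II collects the bounds.

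**Table II. Threshold exponents for fixed $b$, $r$ and $t$.**

| Errors | Redundancy | Lower bound | Achieved |
|---|---|---|---|
| One outlier [2], [3] | $r\ge2$ | $1+\frac1{r-1}$ | $1+\frac1{r-1}$ |
| One phased burst | $r\ge2b$ | $1+\frac1{r-b}$ | $1+\frac1{r-b}$ |
| One arbitrary burst | $r\ge3b+2$ | $1+\frac1{r-b}$ | $1+\frac1{r-b}$ |
| One arbitrary burst | $r=2b$, $b$ a multiple of $4$ | $1+\frac1b$ | $1+\frac2b$ |
| $t$ phased bursts | $r=2tb$ | $1+\frac1b$ | $1+\frac{2t-1}b$ |

Two exponents remain open: that of one arbitrary burst for $b\ge2$ and $2b\le r\le3b+1$, and that of $t\ge2$ phased bursts. The constructions in Theorems IV.4 and VI.1 are probabilistic, and we have not optimized any of the constants.
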